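# Additive Corruption Bounds for Nonlinear Markov Decision Processes: Bellman Rank Suffices, Coverability Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with adversarial corruption, the target is regret $\tilde O(\sqrt T+\zeta)$, where $T$ is the number of episodes and $\zeta$ is the total corruption. For nonlinear value functions, existing bounds of this form require a class that has small eluder dimension and is closed under Bellman backups. We settle whether such a bound is possible in the two standard frameworks that allow arbitrary nonlinear classes, against an adversary who commits before each episode.

For Bellman rank $d$, it is possible under realizability alone. Without knowing $\zeta$, our algorithm has regret $\tilde O(\mathrm{poly}(d,H,\ln N)\sqrt{AT}+H\sqrt d\,\zeta)$, for horizon $H$, $A$ actions and $N$ candidate value functions. This covers block MDPs and low-rank MDPs with unknown features.

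For coverability $C$, it is impossible. Even with Bellman completeness, two actions, a logarithmic horizon and an oblivious adversary, every algorithm has regret $\tilde\Omega(\min\{T,\sqrt{CT\zeta}\})$, and this rate is tight.

## 1 Introduction

This paper asks which RL problems with nonlinear function approximation can be learned at an additive cost in corruption. An adversary may alter the rewards and transitions of an episodic Markov decision process (MDP) by a total amount $\zeta$. Widening the confidence sets of a standard algorithm typically gives regret $\sqrt{T\zeta}$. When a fraction $\nu$ of the episodes is corrupted, this is a loss of $\sqrt\nu$ per episode, where one would hope for $\nu$.

Additive bounds are known for tabular and linear models (Wei et al., 2022; He et al., 2022). Ye et al. (2023) reached nonlinear classes through uncertainty weighting. They assume that the class has small eluder dimension and contains the backup of every bounded function. However, the eluder dimension is exponential already for a single ReLU unit (Li et al., 2022).

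Uncorrupted RL avoids this restriction by placing the structure on the environment, usually through *Bellman rank* (Jiang et al., 2017) or *coverability* (Xie et al., 2023). Both permit $\sqrt T$ regret, with the function class entering through its log-size. We show that corruption separates them. There are three contributions.

- **Bellman rank permits an additive bound.** Under realizability alone, and without knowledge of $\zeta$, we obtain regret $\tilde O(H^3d^{3/2}\sqrt{AT}\ln^2N+H\sqrt d\,\zeta)$. To our knowledge, this is the first $\sqrt T+\zeta$ bound for block or low-rank MDPs with an unknown representation. The factor $\sqrt d$ is necessary already for linear bandits.
- **Coverability does not.** We prove a lower bound of order $\sqrt{CT\zeta}/\log T$ for Bellman complete classes. So there is a standard RL framework with $\sqrt T$ regret in which widening the confidence sets is already optimal.
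- **The eluder setting is a special case.** The closedness and eluder assumptions of Ye et al. (2023) imply low Bellman rank. For finitely many actions and our adversary, this removes their assumption on the bonus class. It also reduces the dimension factor in the corruption term from $\dim_E$ to $\sqrt{\dim_E}$.

### 1.1 Related Work

We compare here with the two closest papers. Appendix A covers other work and the origins of our tools.

*Corruption model.* Like Ye et al. (2023) and Wei et al. (2022), we measure corruption on the Bellman operator. Our adversary is the weak one of Wei et al., who is adaptive but does not see the learner's current random choice. Ye et al. also handle a strong adversary when $\zeta$ is known. Proposition 4.5 shows that this is impossible at our level of generality.

*Algorithms.* Both papers use regression and need completeness. We test average Bellman errors, which needs only realizability. Unlike the algorithm of Ye et al., ours enumerates the function class and is not computationally efficient.

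*Regret.* Wei et al. obtain $\tilde O(\sqrt{(1+\zeta)T})$ under low Bellman eluder dimension and ask whether an additive bound is possible. Theorem 4.1 answers this for low Bellman rank. Our $\sqrt T$ term has larger polynomial factors than theirs, and we do not claim that it is optimal.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $f(x)=\max_af(x,a)$. The symbols $\tilde O,\tilde\Omega$ hide polylogarithmic factors in $T,H,d,\ln N$ and $1/\delta$.

### 2.1 Nonlinear MDPs with Corruption

The clean MDP has $A$ actions, horizon $H$ and a fixed initial state $x^1$. A random initial state can be modeled by one extra step. Rewards are nonnegative, and the total reward from any state onward is at most one. The Bellman operator is
$$(\mathcal T^hg)(x,a)=\mathbb E[r^h+g(x^{h+1})\mid x,a].$$
We write $V(\pi)$ for the value of $\pi$, $V_*$ for the optimal value, and $Q_*$ for the optimal action-value function.

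Before episode $t$, the adversary sees the entire past and chooses an MDP $\mathcal M_t$ satisfying the same reward bound, with operators $\mathcal T_t^h$. The learner then draws a policy $\pi_t$ and observes a trajectory in $\mathcal M_t$, with total reward $R_t$.

**Definition 2.1 (Cumulative corruption).** Let
$$\zeta_t^h=\sup_{g:\mathcal X\to[0,1]}\|\mathcal T_t^hg-\mathcal T^hg\|_\infty,\qquad \zeta_t=\sum_{h=1}^H\zeta_t^h,\qquad \zeta=\sum_{t=1}^T\zeta_t .$$

Ye et al. (2023) bound each step separately, so our $\zeta$ can be $H$ times theirs. The **learning objective** is to minimize $\mathrm{Reg}(T)=\sum_t(V_*-V(\pi_t))$.

**Function approximation.** The learner has a class $\mathcal F=\mathcal F^1\times\dots\times\mathcal F^H$ of $[0,1]$-valued functions, with $N=|\mathcal F|\ge2$ and $f^{H+1}=0$. Let $\pi_f$ be the greedy policy of $f$, and let $\Pi=\{\pi_f:f\in\mathcal F\}$. The policy $\pi\circ_hg$ follows $\pi$ before step $h$ and $\pi_g$ from step $h$ on. It lies in $\Pi$ whenever $\pi$ does.

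**Assumption 2.2 (Realizability).** Some $f_*\in\mathcal F$ satisfies $\|f_*^h-Q_*^h\|_\infty\le1/T$ for all $h$.

The slack allows $\mathcal F$ to be a cover of an infinite class.

### 2.2 Bellman Rank and Coverability

**Definition 2.3 (Bellman rank; Jiang et al., 2017; Jin et al., 2021).** For $\pi\in\Pi$ and $g\in\mathcal F$, the V-type Bellman error in the clean MDP is
$$\mathcal E^h(\pi,g)=\mathbb E_{\pi\circ_hg}\big[g^h(x^h,a^h)-r^h-g^{h+1}(x^{h+1})\big].$$
The Q-type error uses $\mathbb E_\pi$ instead. The Bellman rank of either type is at most $d\ge1$ if each matrix $\mathcal E^h$ is within $1/T$, entrywise, of a matrix of rank at most $d$.

If the transition kernels have rank $d$, as in low-rank and block MDPs, then every class has V-type rank at most $d$. Linear MDPs with the linear class have Q-type rank at most $d$.

**Definition 2.4 (Coverability; Xie et al., 2023).** The coverability of a finite MDP is
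$$\max_h\sum_{x,a}\sup_\pi\mathbb P_\pi(x^h=x,a^h=a).$$
The class $\mathcal F$ is *Bellman complete* if $\mathcal T^hf^{h+1}\in\mathcal F^h$ for all $f$ and $h$.

## 3 Algorithms

Two difficulties arise. First, testing a candidate requires taking its actions, and uniform exploration costs $T^{2/3}$. Second, elimination proceeds through a long chain of dependent tests, and the adversary may attack any one link. We address these in turn, with the parameters
$$b=\lceil\log_2N\rceil,\qquad \ell=\lceil\log_2T\rceil+3,\qquad L=\ln(16NT^2\ell/\delta),$$
$$D=\lceil8d\ln(2dT)\rceil,\qquad \kappa=2^{14}H\sqrt D,\qquad K=16b\kappa .$$
Let $M=2^J$ be the least power of two that is at least $6H^2Db\ell$, and put
$$\theta=8J,\qquad \tau=3(J+1)M,\qquad B=576\,\theta^2K^2AL .$$

### 3.1 Elimination with Inexact Answers

A *run* has three inputs: a reference value $v\in[0,9]$, a scale $\Delta\in(0,4]$ and an integer $n\le T$. Set $\epsilon=\Delta/\kappa$ and $\mu=\epsilon/A$. The inputs are *valid* if
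$$\Delta\le v-V_*\le3\Delta\qquad\text{and}\qquad n\epsilon^2\ge B .$$
Validity implies $\epsilon\ge2/T$. It also implies that the *shortfall* $\gamma(\sigma)=v-V(\sigma)$ of any policy $\sigma$ is at least $\Delta$.

A *query* is a triple $(\pi,h,U)$ with $\pi\in\Pi$ and $\emptyset\ne U\subseteq\mathcal F$. Its sampling policy draws $g'$ uniformly from $U$ and plays $\pi\circ_hg'$. We abbreviate $(\pi_f,h,\{f\})$ to $(\pi_f,h)$.

For $g\in\mathcal F$, let $p_g(x)$ be the fraction of $U$ whose greedy action at $(h,x)$ is $\pi_g^h(x)$. The *true answer* $y^*$ lists the following means under the sampling policy in the clean MDP, for all $g\in\mathcal F$:
$$\gamma=\mathbb E\Big[v-\sum_ir^i\Big],\qquad u_g=\mathbb E\Big[\sum_{i<h}r^i+g^h(x^h)\Big],\qquad c_g=\mathbb E\Big[\frac{\mu}{p_g(x^h)+\mu}\Big],$$
$$z_g=\mathbb E\Big[\frac{\mathbf 1\{a^h=\pi_g^h(x^h)\}}{p_g(x^h)+\mu}\big(g^h(x^h)-r^h-g^{h+1}(x^{h+1})\big)\Big].$$
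Here $u_g$ is the return that $g$ predicts, $z_g$ approximates its Bellman error, and $c_g$ measures how poorly its actions are covered.

For a proposed answer $y=(\hat\gamma,\hat u,\hat c,\hat z)$, put $\alpha=\epsilon+|\hat\gamma|/K$. Coordinate $k$ has tolerance $s_k(y)=\alpha$, except that $\hat z_g$ has tolerance $\alpha+|\hat c_g|/K$. Define
$$e(y,y')=\max_k\frac{|y_k-y'_k|}{s_k(y)} .$$
We call $y$ *accurate* if $e(y,y^*)\le1$. The tolerance grows with the shortfall, so a costly policy needs few samples.

**Algorithm 1 (Eliminate).** Start with $G=\mathcal F$. Hats and $\alpha$ refer to the latest answer.

1. *Propose.* Choose $f\in G$ maximizing $f^1(x^1)$, set $\pi=\pi_f$, and query $(\pi,1)$. If $f^1(x^1)\le v-\hat\gamma+\Delta/16$, output $\pi$.
2. *Audit.* Do the following for $h=1,\dots,H$, then return to line 1.
   - (a) Query $(\pi,h)$ and set $\Gamma=\hat\gamma$. Remove from $G$ every $g$ with $\hat u_g<v-\hat\gamma-3\alpha$. Set $U=G$.
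   - (b) While $U\neq\emptyset$, query $(\pi,h,U)$. If $\hat\gamma>16b\Gamma$, go to line 3. Otherwise call $g\in U$ *covered* if $|\hat c_g|\le3\alpha$. Remove from $G$ the covered $g$ with $|\hat z_g|>11\alpha$, and remove all covered $g$ from $U$.
3. *Switch.* Split $U$ into nearly equal halves, query $(\pi,h,\cdot)$ on both, and keep the half with the larger $\hat\gamma$. Repeat until $U=\{g\}$. Replace $\pi$ by $\pi\circ_hg$ and restart line 2.

We truncate or pad the algorithm to exactly $M$ queries. If it gets stuck or has no output by then, it outputs an arbitrary policy. Its next query is thus a deterministic function of its *transcript* of earlier answers.

For Q-type rank, replace $A$ by $1$ in the parameters, set $c_g=0$, and let $z_g$ be the mean of $g^h(x^h,a^h)-r^h-g^{h+1}(x^{h+1})$. An audit then only queries each $(\pi,h)$ and removes those $g$ with $|\hat z_g|>11\alpha$.

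### 3.2 Measurement and Rewinding

We sample each query at random times, so that the adversary cannot target it. We also sample it at several rates, so that its shortfall need not be known.

**Algorithm 2 (Measure).** Given $m$ queries, use a *window* of $mn$ episodes.

1. Create a live *probe* for each query and each level $l\in[\ell]$.
2. In each episode draw at most one probe, giving each level-$l$ probe probability $2^{-l}/m$. If a live probe is drawn, play its sampling policy. Otherwise the episode is *free*.
3. Kill a probe once the sum of $v-R_t$ over its episodes exceeds $\beta=B/\epsilon$.
4. For each query, take its surviving probe of least level $l$. Return the sums of the statistics over that probe's episodes, divided by $n2^{-l}$. If no probe survives, return zeros.

Answers are then rechecked in nested blocks. Longer blocks get longer checks and looser thresholds.

**Algorithm 3 (Extend$(j)$).**

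1. If $j=0$, measure the next query of Algorithm 1, append the answer to the transcript, and return.
2. Otherwise call Extend$(j-1)$ twice. Measure the $2^j$ appended queries again, in one window.
3. If every stored answer $y$ and its new measurement $\tilde y$ satisfy $e(y,\tilde y)\le4j/\theta$, return. Otherwise *reject*: delete these $2^j$ entries and go to line 2.

A run calls Extend$(J)$ on the empty transcript and returns the output of Algorithm 1. It gives up if its next window would take it beyond $\tau n$ episodes.

### 3.3 Unknown Corruption Level

The outer loop keeps a growing portfolio of policies and plays them through the adversarial bandit algorithm Exp3.P. A corrupted run can add a useless policy, but cannot remove a good one.

**Algorithm 4 (CR-Eliminate).** Start with one arbitrary policy in the portfolio. In phase $i=1,2,\dots$, let $n_i=2^i$ and $T_i=\ell\tau n_i$.

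1. Play Exp3.P on the portfolio for $T_i$ episodes. Let $\bar v$ be the average observed return.
2. Divide the next $T_i$ episodes into $\ell$ equal slots, one for each $\Delta\in\{4,2,1,\dots,2^{3-\ell}\}$. If $n_i(\Delta/\kappa)^2\ge B$, use the slot for a run with inputs $(\bar v+2\Delta,\Delta,n_i)$. Give all free and unused episodes to a second copy of Exp3.P.
3. Add the outputs of the runs to the portfolio.

## 4 Main Results

### 4.1 MDPs with Low Bellman Rank

**Theorem 4.1.** Suppose that Assumption 2.2 holds and the V-type Bellman rank is at most $d$. For every adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 4 satisfies
$$\mathrm{Reg}(T)=\tilde O\Big(H^3d^{3/2}\sqrt{AT}\,\ln^2N+H\sqrt d\,\zeta\Big),$$
where $\zeta$ is the realized corruption. For Q-type rank $d$, the same holds with $A$ replaced by $1$.

**Interpretation.** The coefficient of $\zeta$ does not depend on $A$, and depends on $N$ only through $\ln\ln N$. In a block MDP, the class may consist of arbitrary neural networks, and $d$ is the number of latent states.

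Linear bandits have Q-type rank $d$, and misspecification alone forces regret $\tilde\Omega(\sqrt d\,\zeta)$ there (Lattimore et al., 2020). So the power of $d$ in the Q-type corruption term is optimal. For linear MDPs, in the units of Ye et al. (2023), that term is at most $\tilde O(H^2\sqrt d\,\zeta)$, compared with their $\tilde O(Hd\zeta)$.

The next proposition places their nonlinear setting within Theorem 4.1.

**Proposition 4.2.** Suppose that for each $h$ some class $\mathcal G^h$ contains $\mathcal T^hg$ for all $g:\mathcal X\to[0,1]$, and has eluder dimension at most $d$ at scale $1/(2T)$. Then every class $\mathcal F$ has V-type Bellman rank at most $d$.

### 4.2 MDPs with Bounded Coverability

**Theorem 4.3.** Let $T\ge2$, $C\ge4$, $0<\zeta\le T$ and $H=\lceil\log_2(8T)\rceil+2$. There is a family of at most $16T$ two-action MDPs of horizon $H$ and coverability at most $C$. There is also a class $\mathcal F$ with $\ln N\le H^3$ that is Bellman complete for each of them.

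For every algorithm, even one that knows the family and $\zeta$, some member and some randomized oblivious adversary with corruption at most $\zeta$ give
$$\mathbb E\,\mathrm{Reg}(T)\ge\min\Big\{\frac T4,\ \frac{\sqrt{CT\zeta}}{46H}\Big\}.$$

The routine modification of GOLF (Jin et al., 2021) matches this bound up to logarithmic factors on this family.

**Proposition 4.4.** Under coverability $C$ and Bellman completeness, and given a bound $\zeta$ on the corruption, GOLF with a widened radius has regret $\tilde O\big(H\sqrt{CT(\ln N+\zeta)}\big)$ with probability at least $1-\delta$.

**Interpretation.** Take $C=4$, so that all complexity parameters are polylogarithmic. Corruption $\zeta=\sqrt T$ then raises the regret from $\tilde O(\sqrt T)$ to $\tilde\Omega(T^{3/4})$. Taking $\zeta=T^{1-c}$ rules out every bound of the form $\mathrm{poly}(C,H,\ln N)(T^{1-c}+\zeta)$. Additivity is therefore impossible even at a slower polynomial rate.

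The theorem also separates corruption from misspecification. Under coverability, a uniform error $\varepsilon$ in Bellman completeness costs only $O(H\varepsilon T)$ (Amortila et al., 2024). The same total amount of corruption costs $\tilde\Omega(\sqrt\varepsilon\,T)$.

### 4.3 Strong Adversary

A strong adversary pays only at the state-action pairs actually visited. Theorem 4.1 cannot extend to it.

**Proposition 4.5.** For every integer $\zeta$ with $4\le\zeta\le T/16$, there are two-action MDPs with $H=2$, V-type rank one and a realizable class of size at most $T$, on which a strong adversary with budget $\zeta$ forces expected regret at least $\sqrt{T\zeta}/16$.

## 5 Proof Sketch

The proof of Theorem 4.1 has three steps, carried out in Appendix B. All three lemmas assume valid inputs.

**Step I: Elimination under accurate answers.** If an audit is too expensive, bisection finds a policy with a much larger shortfall. A surviving candidate predicted a good return for that policy, so it has a proportionally large Bellman error. Auditing the new policy therefore needs less precision. The shortfall cannot grow forever, so some audit completes, and the rank bounds the number of completed audits.

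**Lemma 5.1.** If all answers are accurate, Algorithm 1 outputs within $M$ queries a policy with $V_*-V(\pi)\le\Delta/8$.

**Step II: Accuracy of measurements.** Call a window *clean* if its average of $\zeta_t$ is at most $\epsilon/(16\theta)$, and *dirty* otherwise. Random scheduling makes the bias proportional to this average, whatever the sampling rate.

**Lemma 5.2.** With probability at least $1-\delta/2$, every measurement $\tilde y$ returned by a clean window satisfies $e(y^*,\tilde y)\le1/\theta$.

**Step III: Rewinding.** Because the thresholds increase with the level, a clean check never rejects what clean checks one level below accepted. Each rejection can thus be charged to a dirty window of comparable length. To spoil a run, the adversary must corrupt the equivalent of $M$ measurements, rather than one.

**Lemma 5.3.** On the event of Lemma 5.2, a run whose total corruption is at most $Mn\epsilon/(16\theta)$ finishes with all answers accurate.

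For Theorem 4.3, we take a combination lock whose state stores a short random fingerprint of the guesses so far. Fingerprinting makes the coverability small. The clean MDP forbids fingerprint collisions, and their absence is what makes it learnable. The adversary restores exactly the missing collisions.

## 6 Conclusions

Bellman rank and coverability both give $\sqrt T$ regret without corruption, but only the former makes corruption additive. For low Bellman rank, neither completeness nor knowledge of $\zeta$ is needed. It remains open to obtain Theorem 4.1 with an oracle-efficient algorithm, and to determine the optimal polynomial factors in its $\sqrt T$ term.

## A Additional Related Work

**Corruption-robust learning.** For linear bandits, Liu et al. (2024) show that weak corruption costs $\sqrt d\,\zeta$ and strong corruption costs $d\zeta$. Di and Gu (2026) settle the strong case with adversarial rewards. Ye et al. (2024) extend uncertainty weighting to model classes under an eluder-type condition. Qin and Zhang (2026) obtain a $\sqrt{T\zeta}$-type bound for oracle-efficient contextual bandits. Chen and Rakhlin (2025) study contamination through decision-estimation coefficients.

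**Origins of the tools.** Optimistic elimination by average Bellman errors is due to Jiang et al. (2017). Dong et al. (2020) obtained $\sqrt T$ regret without corruption by exploring with mixtures of survivors, discarding low predictions, and bisecting a bad mixture. Algorithm 1 is a non-recursive variant of their approach, built to tolerate adversarial errors in its answers.

Random subsampling against corruption goes back to Lykouris et al. (2018), and the smoothed importance weights follow Neu (2015). Recursive checking and rewinding come from interactive coding (Schulman, 1992; Brakerski and Kalai, 2012). Our answers are real numbers that can be verified only approximately, which is why the thresholds must grow. The lower bound uses random linear fingerprints in the style of Freivalds (1979).

## B Proof for Low Bellman Rank

We treat the V-type case and note the changes for the Q-type case.

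### B.1 Step I: Elimination under Accurate Answers

*Proof of Lemma 5.1.* Write $u^h(\pi,g)$ for the coordinate $u_g$ of a query with roll-in $\pi$ and step $h$. Telescoping gives, for $\pi'=\pi\circ_hg$,
$$u^h(\pi,g)-V(\pi')=\sum_{i\ge h}\mathcal E^i(\pi',g).\tag{1}$$
Realizability gives $u^h(\pi,f_*)\ge V(\pi)-\epsilon$ and $|\mathcal E^h(\pi,f_*)|\le\epsilon$.

Every query has $\gamma\ge\kappa\epsilon$. Accuracy therefore implies $|\hat\gamma|\le2\gamma$, and hence
$$\alpha\le\epsilon+2\gamma/K\le2\gamma/\kappa,\qquad 0.9\gamma\le\hat\gamma\le1.1\gamma.\tag{2}$$

**The tests are sound.** Let $p(a\mid x)$ be the action distribution induced by $U$. Then
$$\frac1{|U|}\sum_{g\in U}c_g=\mathbb E\sum_a\frac{\mu\,p(a\mid x^h)}{p(a\mid x^h)+\mu}\le A\mu=\epsilon .$$
So at least half of $U$ has $c_g\le2\epsilon$ and is covered. Each loop in line 2(b) therefore makes at most $b+1$ queries.

Conditioning on $x^h$ shows $|z_g-\mathcal E^h(\pi,g)|\le2c_g$. A covered $g$ has $c_g\le4\alpha$, so
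$$|\hat z_g-\mathcal E^h(\pi,g)|\le\alpha+3\alpha/K+8\alpha\le10\alpha.\tag{3}$$
Hence line 2(b) never removes $f_*$. Line 2(a) does not remove it either, because $\hat u_{f_*}\ge V(\pi)-2\alpha\ge v-\hat\gamma-3\alpha$. Every survivor of line 2(a) satisfies
$$u^h(\pi,g)\ge V(\pi)-5\alpha\ge V(\pi)-\gamma(\pi).\tag{4}$$

**The output is good.** In line 1, $f^1(x^1)\ge V_*-\epsilon$. If the algorithm stops, then $x=V_*-V(\pi)$ satisfies
$$x\le\Delta/16+\epsilon+\alpha\le\Delta/16+\Delta/\kappa+2(x+3\Delta)/\kappa .$$
This gives $x\le\Delta/8$.

**Every audit has a witness.** We claim that when an audit of $\pi$ begins, some $g\in G$ and some step $i$ satisfy
$$\mathcal E^i(\pi,g)\ge\gamma(\pi)/(100H).\tag{5}$$

Suppose first that the audit follows line 1. Then $f^1(x^1)-V(\pi)$ is at least $\gamma(\pi)-4\Delta$, and also at least $\Delta/16-2\gamma(\pi)/\kappa$. Use the first bound if $\gamma(\pi)\ge5\Delta$ and the second otherwise. In both cases it is at least $\gamma(\pi)/100$, and (1) gives (5).

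Suppose next that line 3 replaces $\pi$ by $\pi'=\pi\circ_hg$. By (2), the query that triggered the switch has shortfall at least $8b\gamma(\pi)$. The shortfall of a set is a convex combination of the shortfalls of its halves. By (2), one bisection therefore takes shortfall $\gamma$ to at least $(1-4/K)\gamma-2\epsilon$. After at most $b$ bisections,
$$\gamma(\pi')\ge8b\gamma(\pi)(1-4b/K)-2b\epsilon\ge4\gamma(\pi).\tag{6}$$
By (4),
$$u^h(\pi,g)-V(\pi')\ge\gamma(\pi')-2\gamma(\pi)\ge\gamma(\pi')/2,$$
and (1) gives (5) for $\pi'$.

**Few audits complete.** In a completed audit of $\pi$, every query in line 2(b) has $\alpha\le\epsilon+16b\Gamma/K\le3\gamma(\pi)/\kappa$. By (3), every $g$ that remains in $G$ satisfies
$$|\mathcal E^h(\pi,g)|\le63\gamma(\pi)/\kappa\qquad\text{for all }h.\tag{7}$$
In the Q-type case every audit completes, $f_*$ is kept, and (7) follows directly from (2).

Fix a step $i$. List in order the completed audits whose witness is at step $i$, as pairs $(\pi_s,g_s)$. Let $\tilde{\mathcal E}^i$ be the rank-$d$ approximation of $\mathcal E^i$, and set
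$$m_{st}=128H\,\tilde{\mathcal E}^i(\pi_s,g_t)/\gamma(\pi_s).$$
This matrix has rank at most $d$. Since $2/T\le\epsilon\le\gamma(\pi_s)/\kappa$, its entries are at most $T$ in absolute value. By (5), $m_{tt}\ge1$. By (7), $|m_{st}|\le2^{13}H/\kappa=1/(2\sqrt D)$ for $s<t$. Lemma D.3 shows that the list has fewer than $D$ entries.

Thus line 1 is executed at most $HD$ times. Shortfalls lie in $[\Delta,9]$, so by (6) each execution is followed by at most $\ell$ audits. An audit and its switch use at most $H(b+2)+2b\le5Hb$ queries. The total is at most $6H^2Db\ell\le M$. ∎

### B.2 Step II: Accuracy of Measurements

*Proof of Lemma 5.2.* Fix a window, a probe of level $l$ and a coordinate $k$. Let $X_t$ equal the statistic of that coordinate if the probe is played in episode $t$, and zero otherwise. Let $\mathbb E_t$ condition on the past and on $\mathcal M_t$.

Apply Lemma D.2 with $\eta=\mu/(36\theta K)$, and note that $L/\eta=\beta/(16\theta K)$. There are at most $4NT^2\ell$ choices of starting time, position of the query in the window, level and coordinate. So the conclusion holds for all of them with probability at least $1-\delta/2$.

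Now let the window be clean, with average corruption $\xi\le\epsilon/(16\theta)$. Put $\bar n_l=n2^{-l}$. By Lemma D.1, the mean of each statistic in $\mathcal M_t$ is within $3\zeta_t$ of $y_k^*$. The weighted statistic for $z_g$ is bounded by $2/\mu$ and has second moment at most $4(c_g+\zeta_t)/\mu$. All other statistics, including the Q-type ones, are bounded by $9$.

**Some useful probe survives.** At every time, the probe's sum of $v-R_t$ is at most
$$\bar n_l(\gamma+3\xi+81\eta)+L/\eta\le3\bar n_l\gamma+\beta/4 .$$
So it survives if $\bar n_l\le\beta/(4\gamma)$. Validity gives $\bar n_1\ge\beta/(2\gamma)$, and $\bar n_\ell\le1\le\beta/(4\gamma)$. Hence the least surviving level has $\bar n_l\ge\beta/(8\gamma)$.

**Its estimate is close.** That probe was live throughout the window. After division by $\bar n_l$, the variance term in Lemma D.2 is at most $81\eta$ for a bounded statistic, and at most $(c_g+\xi)/(9\theta K)$ for a weighted one. Both are at most $\xi+s_k(y^*)/(4\theta)$. Therefore
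$$|\tilde y_k-y_k^*|\le4\xi+\frac{s_k(y^*)}{4\theta}+\frac{L}{\eta\bar n_l}\le\frac{\epsilon}{4\theta}+\frac{s_k(y^*)}{4\theta}+\frac{\gamma}{2\theta K}\le\frac{s_k(y^*)}{\theta}.\qquad∎$$

### B.3 Step III: Rewinding

*Proof of Lemma 5.3.* Let $y$ be any stored answer, let $e=e(y,y^*)$, and let $\tilde y$ be a clean measurement of the same query. The definition of the tolerances gives $s_k(y^*)\le(1+2e/K)s_k(y)$. Hence
$$|e(y,\tilde y)-e|\le(1+e)/\theta .$$
In particular, $e(y,\tilde y)\le1/2$ implies $e\le1$. So
$$|e(y,\tilde y)-e|\le2/\theta\quad\text{whenever } e\le1\text{ or }e(y,\tilde y)\le1/2.\tag{8}$$

Suppose that a call to Extend$(j)$ returns and its final window is clean. By (8), all answers it appended have $e\le(4j+2)/\theta$. For $j=0$, this follows by taking $y=\tilde y$. By (8) again, these answers pass any clean check at level $j+1$.

Therefore, at each level-$j$ rejection, one of three windows is dirty: the rejecting check, or the final window of one of its two subcalls. Charge the rejection to that window. No window is charged twice, since a rejecting check is not a final window, and a final window belongs to only one parent attempt.

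Count time in units of $n$ episodes. Without rejections, Extend$(j)$ takes $(j+1)2^j$ units. Assign each discarded window to the first rejection that discards it. A level-$j$ rejection is then assigned $(j+1)2^j$ units, and is charged to a dirty window of at least $2^{j-1}$ units.

At any moment, the windows not yet discarded, together with the next window, form an initial part of a rejection-free execution. So the time used by the end of the next window is at most
$$(J+1)M+2(J+1)\cdot(\text{total length of dirty windows}).$$

The corruption bound makes the total length of dirty windows less than $M$. Hence the run never exceeds $\tau$ units, and it finishes. Its final window has length $M$, so it is clean. All answers then satisfy $e\le(4J+2)/\theta\le1$. ∎

### B.4 Proof of Theorem 4.1

We may assume $T\ge T_1$, since otherwise the bound is trivial. Then $T_i\le T$ in every phase that starts. Let $\mathrm{gap}_i$ be the smallest suboptimality in the portfolio of phase $i$, and let $\zeta_{(i)}$ be the corruption in that phase. Define
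$$\rho_i=\kappa\sqrt{B/n_i}+\frac{16\theta\kappa\,\zeta_{(i)}}{Mn_i},\qquad \omega_i=\mathrm{gap}_i+\rho_i .$$

**Portfolio episodes.** With $k$ arms and $m$ rounds, Exp3.P has regret at most $5.15\sqrt{mk(L+\ln k)}$ against an adaptive adversary, with probability at least $1-e^{-L}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2).

Take the reward of each arm to be an independent rollout in $\mathcal M_t$. Give all arms reward zero in probe episodes and after time $T$. There are at most $\ell^2$ arms. Apply Azuma's inequality and Lemma D.1 to the best portfolio policy. For either copy of Exp3.P, the sum of $V_*-R_t$ over its episodes is then at most
$$T_i\,\mathrm{gap}_i+\zeta_{(i)}+10\ell\sqrt{T_iL}\le T_i\omega_i .$$
Azuma's inequality also gives $\bar v\le V_*+\rho_i$. Hence
$$|\bar v-V_*|\le\omega_i.\tag{9}$$
One more application gives
$$\mathrm{Reg}(T)\le\sum_t(V_*-R_t)+\zeta+\sqrt{TL}.$$
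These events fail with total probability at most $6\ell e^{-L}\le\delta/2$. We assume them, together with the event of Lemma 5.2.

**Probe episodes.** A phase has at most $\ell^2\tau$ probes. Whether or not its run has valid inputs, each probe accumulates $\sum(v-R_t)\le\beta+9\le2\sqrt{Bn_i}$. Also $V_*-v\le\omega_i$ by (9). Including the portfolio episodes,
$$\sum_{t\in\text{phase }i}(V_*-R_t)\le3T_i\omega_i+2\ell\sqrt{B\ell\tau T_i}.\tag{10}$$

**Progress.** We claim that every completed phase has $\mathrm{gap}_{i+1}\le\omega_i/4$. This is trivial if $\omega_i>4$.

Otherwise some slot has $\omega_i\le\Delta<2\omega_i$. Its inputs are valid, by (9) and the first term of $\rho_i$. Its corruption is at most $Mn_i\epsilon/(16\theta)$, by the second term. By Lemmas 5.3 and 5.1, it outputs a policy with suboptimality at most $\Delta/8\le\omega_i/4$.

Since $T_{i+1}=2T_i$, the claim gives
$$T_{i+1}\,\mathrm{gap}_{i+1}\le\tfrac12\big(T_i\,\mathrm{gap}_i+T_i\rho_i\big).$$
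Summing yields $\sum_iT_i\,\mathrm{gap}_i\le2T_1+\sum_iT_i\rho_i$. Finally,
$$T_i\rho_i=\kappa\sqrt{B\ell\tau T_i}+48\theta(J+1)\ell\kappa\,\zeta_{(i)}.$$
Summing (10) over the phases gives
$$\mathrm{Reg}(T)=O\big((\kappa+\ell)\sqrt{B\ell\tau T}+\kappa\ell J^2\zeta\big).$$
The theorem follows from $\kappa=\tilde O(H\sqrt d)$, $B=\tilde O(H^2dA\ln^3N)$ and $\tau=\tilde O(H^2d\ln N)$. ∎

### B.5 Proof of Proposition 4.2

Let $\varepsilon=1/(2T)$, and let $P^h$ be the transition operator. Greedily choose state-action pairs $z_1,\dots,z_k$, each $\varepsilon$-independent of its predecessors with respect to $\mathcal G^h$, until no such pair remains. Then $k\le d$, and any two members of $\mathcal G^h$ that agree on these pairs differ by at most $\varepsilon$ everywhere.

Any $\varphi$ with $\|\varphi\|_\infty\le1$ is a difference $g-g'$ of $[0,1]$-valued functions, and $P^h\varphi=\mathcal T^hg-\mathcal T^hg'$. So for each $\pi$, the functional $\varphi\mapsto\mathbb E_\pi\varphi(x^{h+1})$ has norm at most $\varepsilon$ on the common kernel of the functionals $\varphi\mapsto(P^h\varphi)(z_j)$.

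Extend this restriction by Hahn–Banach and subtract the extension. The remainder vanishes on the common kernel, so it is a linear combination of the $k$ functionals. Thus there are coefficients $\lambda_j(\pi)$ such that, for all bounded $\varphi$,
$$\Big|\mathbb E_\pi\varphi(x^{h+1})-\sum_j\lambda_j(\pi)(P^h\varphi)(z_j)\Big|\le\varepsilon\|\varphi\|_\infty .$$
The error $\mathcal E^{h+1}(\pi,g)$ equals $\mathbb E_\pi\varphi_g(x^{h+1})$ for a function with $\|\varphi_g\|_\infty\le2$. So $\mathcal E^{h+1}$ is within $1/T$ of rank $k$. The matrix $\mathcal E^1$ has identical rows. ∎

## C Proofs for Coverability and the Strong Adversary

### C.1 Proof of Theorem 4.3

Let $n=H-2$. Let $q$ be the least power of two with $q\ge\max\{C/8,\ H\sqrt{2CT/\zeta}\}$, and set $\rho=C/(8q)\le1$. Since $q\ge2n$,
$$p_0:=(1-1/q)^n\ge1-n/q\ge1/2 .$$

**Step I: The clean MDPs.** Fix a secret $w\in\{0,1\}^n\subset\mathbb F_q^n$. The actions are $0$ and $1$. A *lock state* is a pair $(\phi,y)\in\mathbb F_q^n\times\mathbb F_q$, and its *residual* is $y-\langle\phi,w\rangle$.

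At step 1, the MDP $\mathcal M_w$ moves to the lock state $(0,0)$ with probability $\rho$. Otherwise it moves to an absorbing sink with no reward.

For $k\in[n]$, the action $a$ at step $k+1$ is a guess for $w_k$. Nature draws $(\lambda,\lambda')\in\mathbb F_q^2$ and moves to
$$(\lambda\phi+\lambda'\mathbf e_k,\ \lambda y+\lambda'a).$$
If the old residual is $s$, the new residual is $\lambda s+\lambda'(a-w_k)$. The draw is as follows.

- If $(s,a-w_k)=(0,0)$, it is uniform on $\mathbb F_q^2$.
- Otherwise, the draws that make the new residual zero form a *collision line* of $q$ points, and the draw is uniform off that line.

At step $H$, a lock state pays one if its residual is zero. All other rewards are zero. So a trajectory is rewarded exactly when it enters the lock and guesses $w$, and $V_*=\rho$.

**Step II: Coverability and completeness.** The vector $\phi$ is a function of nature's draws alone. Let $P_0^h$ be its law at step $h$ under uniform draws. In $\mathcal M_w$, each draw has conditional probability at most $q^{-2}(1-1/q)^{-1}$. So under any policy, a lock state $(\phi,y)$ has probability at most $\rho P_0^h(\phi)/p_0\le2\rho P_0^h(\phi)$.

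Summing over $\phi$, $y$ and the action, and adding the sink, bounds the coverability by $4q\rho+2\le C$.

Put $\mathcal F^{H+1}=\{0\}$ and
$$\mathcal F^h=\{\mathcal T_w^hf:\ w\in\{0,1\}^n,\ f\in\mathcal F^{h+1}\}.$$
This class is $[0,1]$-valued and complete for every $\mathcal M_w$. Since $|\mathcal F^h|\le2^{nH}$, we have $\ln N\le H^3$.

**Step III: The adversary.** For nonzero $\omega\in\{0,1\}^n$, let $\mathcal M_{w,\omega}$ differ from $\mathcal M_w$ in three ways:

- it always enters the lock;
- it pays nothing;
- when $\omega_k=1$ and $(s,a-w_k)\ne(0,0)$, the $k$th draw is uniform *on* the collision line.

Playing this MDP costs $\zeta_t\le H$.

Define $\nu\in(0,1)$ by $\nu p_0=(1-\nu)\rho(1-p_0)$. Then $\nu\le2\rho n/q\le\zeta/(8HT)$. Independently in each episode, the adversary corrupts with probability $\nu$. In that case it draws $\omega$ from $\mathrm{Bernoulli}(1/q)^n$ conditioned on $\omega\ne0$, and plays $\mathcal M_{w,\omega}$.

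The adversary skips any corruption beyond the first $\lfloor\zeta/H\rfloor$. By Markov's inequality, this cap matters with probability at most $1/8$.

**Step IV: Indistinguishability.** Ignore the cap for now, and set $\omega=0$ in uncorrupted episodes. The lock is entered with probability $(1-\nu)\rho+\nu$. By the choice of $\nu$, conditional on entry, $\omega=0$ has probability $p_0$. So conditional on entry, $\omega$ has exactly the law $\mathrm{Bernoulli}(1/q)^n$.

The bit $\omega_k$ is then independent of the history up to and including guess $k$. A point on the collision line has probability $q^{-1}\cdot q^{-1}$. A point off it has probability $(1-1/q)/(q^2-q)=q^{-2}$. Hence every draw is uniform, whatever $w$ is. The reward is zero unless all guesses are correct.

Now take $w$ uniform. Couple the interaction with a *null* interaction that is independent of $w$, with the same entry probability, uniform draws and no rewards. They agree until the learner guesses $w$, which has probability at most $T2^{-n}\le1/8$. Accounting for the cap, they agree throughout with probability at least $3/4$.

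Along correct guesses, the draws in $\mathcal M_w$ are uniform. So the value of a policy in $\mathcal M_w$ is $\rho$ times its null probability of guessing $w$, given entry. For a policy independent of $w$, this averages to $\rho2^{-n}$. Therefore
$$\mathbb E\,\mathrm{Reg}(T)\ge\rho T\big(1-\tfrac14-2^{-n}\big)\ge\rho T/2 .$$
By the choice of $q$, we have $\rho\ge\min\{1/2,\ \sqrt{C\zeta/T}/(23H)\}$. Some $w$ attains at least the average regret. ∎

### C.2 Proof of Proposition 4.4

Let
$$\mathcal L_t^h(g,f)=\sum_{s<t}\big(g(x_s^h,a_s^h)-r_s^h-f^{h+1}(x_s^{h+1})\big)^2 .$$
GOLF plays $\pi_f$ for the most optimistic $f$ satisfying $\mathcal L_t^h(f^h,f)\le\min_{g\in\mathcal F^h}\mathcal L_t^h(g,f)+\beta_0$ for all $h$. Take $\beta_0=2\zeta+32\ln(2HN^2/\delta)$.

Fix $h,f,g$, and put $\bar g=\mathcal T^hf^{h+1}\in\mathcal F^h$. The loss difference $X_s$ between $g$ and $\bar g$ satisfies $|X_s|\le4|g-\bar g|$ and $\mathbb E_sX_s\ge\mathbb E_s(g-\bar g)^2-2\zeta_s$. Lemma D.2 with $\eta=1/32$ and a union bound give
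$$\mathcal L_t^h(g,f)-\mathcal L_t^h(\bar g,f)\ge\tfrac12\sum_{s<t}\mathbb E_s(g-\bar g)^2-\beta_0 .$$
So $Q_*$ is always feasible, and every feasible $f$ has $\sum_{s<t}\mathbb E_s(f^h-\mathcal T^hf^{h+1})^2\le4\beta_0$. Passing to the clean occupancies adds at most $\zeta\le\beta_0$.

Xie et al. (2023, proof of Theorem 1) show the following under coverability $C$. If $|\psi_t|\le1$ and $\sum_{s<t}\mathbb E_{\pi_s}\psi_t^2\le\beta'$ for all $t$, with $\beta'\ge1$, then $\sum_t\mathbb E_{\pi_t}\psi_t=O(\sqrt{C\beta'T\ln T})$. Apply this to the Bellman residuals at each step, and conclude by optimism and (1). ∎

### C.3 Proof of Proposition 4.5

Let $m=\lfloor\sqrt{T/\zeta}\rfloor$. Step 1 draws $x$ uniformly from $[m]$. At step 2, action 0 pays $1/2$ and action 1 pays $\mathbf 1\{x=x_*\}$, where $x_*\in\{0,\dots,m\}$. The transition has rank one, and $2(m+1)$ functions suffice for realizability. The adversary erases the first $\zeta$ payments of one.

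If, under $x_*=0$, action 1 is played at least $m\zeta/4$ times in expectation, the regret is at least $m\zeta/8\ge\sqrt{T\zeta}/16$.

Otherwise there is a context $x$ at which action 1 is played at most $\zeta$ times, with probability at least $3/4$. On that event, the instance $x_*=x$ produces the same observations. By Chebyshev's inequality, $x$ occurs at least $T/(2m)\ge2\zeta$ times with probability at least $3/4$. So with probability at least $1/2$, the learner loses $1/2$ on at least $T/(4m)$ episodes. Its expected regret is at least $T/(16m)\ge\sqrt{T\zeta}/16$. ∎

## D Technical Lemmas

**Lemma D.1.** Replacing the clean MDP by $\mathcal M_t$ changes the value of a Markov policy by at most $\zeta_t$. It changes the law of $(x^h,a^h)$ by at most $\zeta_t$ in total variation, and each coordinate of a true answer by at most $3\zeta_t$.

*Proof.* At a fixed pair $(x,a)$, the supremum over $g$ in Definition 2.1 equals the absolute change in mean reward plus the total variation distance between the transitions. Stepwise coupling bounds the change in the law of $(x^h,a^h)$ by $\sum_{i<h}\zeta_t^i$. This also handles $c_g$.

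For the value and for $u_g$, telescope against the clean continuation values, which lie in $[0,1]$ and $[0,2]$ respectively. The changes are at most $\zeta_t$ and $2\zeta_t$.

Finally, $z_g$ is the mean of
$$\frac{p_g(x^h)}{p_g(x^h)+\mu}\,\big(g^h-\mathcal T^hg^{h+1}\big)\big(x^h,\pi_g^h(x^h)\big)\in[-2,1].$$
Changing the operator costs $\zeta_t^h$, and changing the law of $x^h$ costs $3\sum_{i<h}\zeta_t^i$. The Q-type case is the same without the weight. ∎

**Lemma D.2.** Let $(X_t)$ be adapted with $|X_t|\le1/\eta$, and let $L>0$. With probability at least $1-2e^{-L}$, for all $t$,
$$\Big|\sum_{s\le t}(X_s-\mathbb E_sX_s)\Big|\le\eta\sum_{s\le t}\mathbb E_sX_s^2+L/\eta .$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_{s\le t}\big(\pm\eta(X_s-\mathbb E_sX_s)-\eta^2\mathbb E_sX_s^2\big)$ is a supermartingale for either sign. Apply Ville's inequality. ∎

**Lemma D.3.** No $D\times D$ matrix of rank at most $d$, with entries in $[-T,T]$, has $m_{tt}\ge1$ for all $t$ and $|m_{st}|\le1/(2\sqrt D)$ for all $s<t$.

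*Proof.* Choose a basis of maximal volume among the rows. By Cramer's rule, $m_{st}=\langle X_s,W_t\rangle$ with $X_s\in[-1,1]^d$ and $W_t\in[-T,T]^d$.

Let $\Sigma_t=I/(4dT^2)+\sum_{s<t}X_sX_s^\top$. Then $W_t^\top\Sigma_tW_t\le1/2$, so Cauchy–Schwarz gives $X_t^\top\Sigma_t^{-1}X_t\ge2$. The determinant therefore at least triples at each step.

Bounding the determinant by the trace gives
$$3^D\le(1+4dDT^2)^d\le(2dT)^{6d},$$
where we used $D\le9d^2T$. This contradicts $D\ge8d\ln(2dT)$. ∎
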